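\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}

\title{A short convergence proof for $\tau$-preconditioned GMRES applied to quasi-compact schemes for variable-coefficient Riesz fractional diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
She, Zhang, Gu and Serra-Capizzano proved that GMRES with a two-sided $\tau$-preconditioner converges at a mesh-independent rate for a quasi-compact discretization of $d$-dimensional Riesz space fractional diffusion equations. The grid is uniform, the orders lie in $(1,2)$, and the time derivative carries a variable coefficient with values in $[\check e,\hat e]\subset(0,\infty)$. Their bound is $(2+c)c^k$ with $0.97<c<1$, and its proof rests on a numerical range estimate for GMRES that comes from Faber polynomials. We give a short, self-contained proof under the same assumptions. Adding one-dimensional inequalities along the grid lines shows that the preconditioned matrix differs from the identity by at most $q=\max\{(\hat e-\check e)/(\hat e+\check e),\sqrt6/4\}$ in the spectral norm. Hence every GMRES step, with or without restarts, multiplies the residual norm by at most $q$. Since $q\le c^2$, the original theorem follows.
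\end{abstract}

\noindent\textbf{Key words.} GMRES method; Riesz space fractional diffusion equation; Toeplitz matrix; $\tau$-preconditioner; contraction

\smallskip
\noindent\textbf{AMS subject classifications.} 65F08; 65F10; 15B05

\section{Introduction}

Fractional derivatives are a standard tool for modelling non-local transport, for instance that of a solute in a porous medium. This paper concerns the linear systems that arise from the Riesz space fractional diffusion equation (RSFDE)
\begin{equation}\label{RSFDE}
\left\{
\begin{aligned}
&e(\bm x,t)\,\partial_tu=\sum_{i=1}^d\kappa_i\,\partial_{x_i}^{\alpha_i}u+f(\bm x,t),&&(\bm x,t)\in\Omega\times(0,T],\\
&u(\bm x,t)=0,&&(\bm x,t)\in\partial\Omega\times(0,T],\\
&u(\bm x,0)=\psi(\bm x),&&\bm x\in\bar\Omega.
\end{aligned}\right.
\end{equation}
Here $\Omega=\prod_{i=1}^d(L_i,R_i)$, the constants $\kappa_i$ are nonnegative, and $\partial_{x_i}^{\alpha_i}$ is the Riesz derivative of order $\alpha_i\in(1,2)$ in the variable $x_i$. The coefficient $e$ is bounded and has a positive lower bound. It need not be smooth.

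Finite differences for \eqref{RSFDE} lead to dense matrices built from Toeplitz factors. Good preconditioners for them are found in the $\tau$-algebra of Bini and Capovani \cite{BC}, whose members are diagonalized by the discrete sine transform. For constant coefficients and the shifted Gr\"unwald scheme, Huang, Lin, Ng and Sun \cite{HLNS} showed that the $\tau$-preconditioned spectrum lies in $(1/2,3/2)$. Mesh-independent rates were later obtained for non-separable diffusion coefficients by Lin and Ng \cite{LN}, for nonsymmetric multilevel Toeplitz systems by Huang, Hon, Chou and Lei \cite{HHCL}, and for a symmetric fourth-order scheme by Huang, Qu, Hon and Lei \cite{HQHL}.

The quasi-compact scheme for \eqref{RSFDE} gives a nonsymmetric matrix, so eigenvalue bounds alone do not control the generalized minimal residual (GMRES) method \cite{SS}. She, Zhang, Gu and Serra-Capizzano \cite[Theorem 3.7]{SZGS} proved that its residuals under two-sided $\tau$-preconditioning satisfy $\|\br_k\|_2\le(2+c)c^k\|\br_0\|_2$. The constant $c<1$, recalled in \eqref{c}, depends only on the extreme values $\check e$ and $\hat e$ of $e$ on the grid. Their proof imports the Hankel estimate of \cite{HLNS} and encloses the numerical range of the preconditioned matrix by comparing ratios of quadratic forms. It then applies a GMRES bound due to Beckermann \cite{Beck} (see also \cite{LT}), which is proved with Faber polynomials.

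The contribution of this paper is a proof that needs neither the numerical range nor Beckermann's theorem. We estimate the difference between the matrix $\tilde A$ and its preconditioner $P_\alpha$ against \emph{two} independent vectors:
\begin{equation}\label{key}
2\,\bigl|\bx^\top(\tilde A-P_\alpha)\by\bigr|\le q\,\bigl(\bx^\top P_\alpha\bx+\by^\top P_\alpha\by\bigr),
\qquad q=\max\Bigl\{\frac{\hat e-\check e}{\hat e+\check e},\ \frac{\sqrt6}{4}\Bigr\}.
\end{equation}
Inequalities of this form can be added, so \eqref{key} reduces to one dimension. There it follows from $2|ab|\le a^2+b^2$, a row sum, and the commutation of two symmetric matrices. Moreover, \eqref{key} says that the preconditioned matrix is within distance $q<1$ of the identity in the spectral norm, and then the convergence of GMRES is immediate. The resulting bound $q^k$ is at most $c^{2k}$, and it also holds for restarted GMRES. All the required estimates, including the Hankel estimate, are proved below.

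Several ingredients come from earlier work. The row sum in Lemma~\ref{lem:hankel} is the one used in \cite[Lemma 4.3]{HLNS}, and that lemma is a non-strict, two-vector form of their result. The constant $\sqrt6/4$, and the use of commutativity to reach it in one dimension, are from \cite{SZGS}. The passage from $\|I-A\|_2<1$ to the convergence of GMRES is classical; see \cite[Chapter 3]{Kelley}. Norm bounds of this type are also used for block $\alpha$-circulant preconditioners in \cite{LLH}. The new step is to keep both vectors while summing over the coefficient term and the $d$ directions. The one-vector estimate of \cite{SZGS} bounds only the numerical radius of the difference from the identity, which by itself gives the norm bound $2q>1$.

Section~\ref{sec:scheme} recalls the discrete systems. Section~\ref{sec:tau} defines the preconditioner, proves the convergence theorem, and treats the one-sided solver. Section~\ref{sec:end} concludes the paper.

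\section{Numerical scheme in $d$ dimensions}\label{sec:scheme}

We use the scheme of \cite{SZGS}. For positive integers $M$ and $N$, put $\Delta t=T/M$ and $h_i=(R_i-L_i)/(N+1)$, and let $\mathbb G$ be the lexicographically ordered set of the $N^d$ interior grid points. The fractional centered difference weights \cite{CD} of order $\beta\in(1,2)$ are given by
\begin{equation}\label{weights}
s_0^{(\beta)}=\frac{\Gamma(\beta+1)}{\Gamma(\beta/2+1)^2},\qquad
(2n+\beta)\,s_n^{(\beta)}=(2n-2-\beta)\,s_{n-1}^{(\beta)},\quad n\ge1.
\end{equation}
With $J=\mathrm{tridiag}(1,0,1)\in\mathbb R^{N\times N}$, the one-dimensional matrices are
\[
S_{\alpha_i}=\bigl[s^{(\alpha_i)}_{|j-l|}\bigr]_{j,l=1}^N,\qquad
B_{\alpha_i}=\Bigl(1-\frac{\alpha_i}{12}\Bigr)I+\frac{\alpha_i}{24}J .
\]
We write $X\preceq Y$ when $Y-X$ is symmetric positive semidefinite. Since $\|J\|_2\le2$ and $\alpha_i<2$,
\begin{equation}\label{Bbound}
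\tfrac23I\preceq B_{\alpha_i}\preceq I .
\end{equation}

Set $\eta_i=\kappa_i\Delta t/(2h_i^{\alpha_i})\ge0$ and
\begin{equation}\label{Salpha}
B_\alpha=B_{\alpha_d}\otimes\cdots\otimes B_{\alpha_1},\qquad
S_\alpha=\sum_{i=1}^d\eta_i\,B_{\alpha_d}\otimes\cdots\otimes B_{\alpha_{i+1}}\otimes S_{\alpha_i}\otimes B_{\alpha_{i-1}}\otimes\cdots\otimes B_{\alpha_1}.
\end{equation}
At time level $m$, the Crank--Nicolson quasi-compact scheme requires the solution of
\[
(B_\alpha E+S_\alpha)\bu=\bb,\qquad E=\mathrm{diag}\bigl(e(\mathbb G,(m+\tfrac12)\Delta t)\bigr).
\]
The right-hand side plays no role in the analysis. We fix $m$ and omit it from the notation. Let $\check e>0$ and $\hat e$ be the smallest and largest diagonal entries of $E$ over all time levels, and put
\[
\bar e=\frac{\hat e+\check e}{2},\qquad \delta=\frac{\hat e-\check e}{\hat e+\check e}\in[0,1).
\]

For $X\in\mathbb R^{N\times N}$, let $X^{[i]}=I_{N^{d-i}}\otimes X\otimes I_{N^{i-1}}$. This matrix applies $X$ on every grid line $\ell$ parallel to the $i$th axis. Thus, if $\bx_\ell\in\mathbb R^N$ denotes the restriction of $\bx\in\mathbb R^{N^d}$ to $\ell$, then
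\begin{equation}\label{lines}
\bx^\top X^{[i]}\by=\sum_\ell\bx_\ell^\top X\by_\ell .
\end{equation}
Multiplication by $B_\alpha^{-1}$ turns the linear system into
\begin{equation}\label{system}
\tilde A\bu=\tilde\bb,\qquad
\tilde A=E+B_\alpha^{-1}S_\alpha=E+\sum_{i=1}^d\eta_i\bigl(B_{\alpha_i}^{-1}S_{\alpha_i}\bigr)^{[i]},\qquad
\tilde\bb=B_\alpha^{-1}\bb .
\end{equation}

\section{Sine transform based preconditioner and its convergence rate}\label{sec:tau}

Let $X$ be a symmetric Toeplitz matrix with first column $[t_0,\dots,t_{N-1}]^\top$, and set $t_n=0$ for $n\ge N$. Its natural $\tau$-approximation is
\[
\tau(X)=X-H(X),\qquad H(X)=\bigl[t_{j+l}+t_{2N+2-j-l}\bigr]_{j,l=1}^N .
\]
Define $\tau(S_\alpha)$ by replacing each $S_{\alpha_i}$ in \eqref{Salpha} with $\tau(S_{\alpha_i})$. The preconditioner of \cite{SZGS} is
\begin{equation}\label{P}
P_\alpha=\bar eI+B_\alpha^{-1/2}\tau(S_\alpha)B_\alpha^{-1/2}=\bar eI+\sum_{i=1}^d\eta_i\,G_i^{[i]},
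\qquad G_i=B_{\alpha_i}^{-1/2}\tau(S_{\alpha_i})B_{\alpha_i}^{-1/2}.
\end{equation}

We begin with three one-dimensional lemmas. In them the direction $i$ is fixed, and we abbreviate
\[
\beta=\alpha_i,\quad s_n=s_n^{(\beta)},\quad B=B_{\alpha_i},\quad H=H(S_{\alpha_i}),\quad\tau=\tau(S_{\alpha_i}),\quad G=G_i .
\]
Put $w_n=-s_n$ for $1\le n\le N-1$, and $w_n=0$ for $n=0$ and for $n\ge N$. Then
\begin{equation}\label{WK}
H=-K,\qquad \tau=s_0I-W+K,\qquad\text{where}\quad W_{jl}=w_{|j-l|},\quad K_{jl}=w_{j+l}+w_{2N+2-j-l}.
\end{equation}

\begin{lemma}\label{lem:weights}
We have $w_1\ge w_2\ge\cdots\ge0$ and $2\sum_{n\ge1}w_n\le s_0$.
\end{lemma}

\begin{proof}
By \eqref{weights}, $s_1<0<s_0$ and $0<s_n/s_{n-1}<1$ for $n\ge2$, which gives the first claim. Induction on $n$ with \eqref{weights} gives $s_0+2(s_1+\dots+s_n)=(1-2n/\beta)s_n$. The right-hand side is positive for every $n\ge0$. Take $n=N-1$.
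\end{proof}

\begin{lemma}\label{lem:hankel}
The matrix $\tau$ is positive semidefinite, and
\[
4\,|\bx^\top H\by|\le\bx^\top\tau\bx+\by^\top\tau\by\qquad\text{for all }\bx,\by\in\mathbb R^N .
\]
\end{lemma}

\begin{proof}
The two indices in $K_{jl}$ add up to $2N+2$, so at most one of the two terms is nonzero. Both indices exceed $|j-l|$. Hence Lemma~\ref{lem:weights} gives $W_{jl}-K_{jl}\ge0$ for $j\ne l$. It also gives, for each row $j$,
\[
\sum_{l=1}^N(W_{jl}+K_{jl})=\sum_{n<j}w_n+\sum_{n<N+1-j}w_n+\sum_{n>j}w_n+\sum_{n>N+1-j}w_n\le s_0 .
\]
Now use $x_jx_l\le(x_j^2+x_l^2)/2$, which is an equality for $j=l$, and the symmetry of $W-K$:
\[
\bx^\top\tau\bx\ \ge\ \sum_j\Bigl(s_0-\sum_l(W_{jl}-K_{jl})\Bigr)x_j^2\ \ge\ 2\sum_{j,l}K_{jl}\,x_j^2\ \ge\ 0 .
\]
Adding the same inequality for $\by$, we get
\[
\bx^\top\tau\bx+\by^\top\tau\by\ge2\sum_{j,l}K_{jl}(x_j^2+y_l^2)\ge4\,|\bx^\top K\by| .\qedhere
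\]
\end{proof}

The next lemma brings in the compact factor $B$.

\begin{lemma}\label{lem:compact}
We have $G=B^{-1}\tau\succeq0$ and
\[
2\,|\bx^\top B^{-1}H\by|\le\frac{\sqrt6}{4}\bigl(\bx^\top G\bx+\by^\top G\by\bigr)\qquad\text{for all }\bx,\by\in\mathbb R^N .
\]
\end{lemma}

\begin{proof}
We first check the well-known fact \cite{BC} that $\tau$ commutes with $J$. Formula \eqref{WK} writes $\tau_{jl}$ as a function of $j-l$ plus a function of $j+l$, and it gives $0$ when one of the two indices is $0$ or $N+1$. Therefore
\[
(J\tau)_{jl}=\tau_{j-1,l}+\tau_{j+1,l}=\tau_{j,l-1}+\tau_{j,l+1}=(\tau J)_{jl},\qquad 1\le j,l\le N.
\]
So $B$ and $\tau\succeq0$ have a common orthonormal eigenbasis. In that basis, \eqref{Bbound} shows that $G=B^{-1}\tau\succeq\tau$ and $B^{-1}\tau B^{-1}\preceq\frac32G$. Lemma~\ref{lem:hankel}, applied to $B^{-1}\bx$ and $\sqrt{3/2}\,\by$, now yields
\[
2\sqrt6\,|\bx^\top B^{-1}H\by|\le\bx^\top B^{-1}\tau B^{-1}\bx+\tfrac32\,\by^\top\tau\by\le\tfrac32\bigl(\bx^\top G\bx+\by^\top G\by\bigr).\qedhere
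\]
\end{proof}

By \eqref{P} and Lemma~\ref{lem:compact}, $P_\alpha\succeq\bar eI$ is positive definite. We may therefore form the two-sided preconditioned system
\begin{equation}\label{two}
\breve A\tilde\bu=P_\alpha^{-1/2}\tilde\bb,\qquad\breve A=P_\alpha^{-1/2}\tilde AP_\alpha^{-1/2},\qquad\tilde\bu=P_\alpha^{1/2}\bu .
\end{equation}
Recall that the $k$th GMRES iterate $\tilde\bu_k$ minimizes the Euclidean norm of the residual over the affine space $\tilde\bu_0+\mathrm{span}\{\br_0,\breve A\br_0,\dots,\breve A^{k-1}\br_0\}$, where $\br_k=P_\alpha^{-1/2}\tilde\bb-\breve A\tilde\bu_k$.

\begin{theorem}\label{thm:main}
Let $d,N\ge1$, $\alpha_i\in(1,2)$ and $\eta_i\ge0$, and let $E$ be diagonal with entries in $[\check e,\hat e]\subset(0,\infty)$. Put $q=\max\{\delta,\sqrt6/4\}<1$. Then
\[
\|I-\breve A\|_2\le q .
\]
For any right-hand side and any initial guess, the residuals of GMRES for \eqref{two}, with or without restarts, satisfy $\|\br_{k+1}\|_2\le q\|\br_k\|_2$. In particular, $\|\br_k\|_2\le q^k\|\br_0\|_2$.
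\end{theorem}

\begin{proof}
Write $H_i=H(S_{\alpha_i})$. By \eqref{system}, \eqref{P} and the identity $G_i=B_{\alpha_i}^{-1}\tau(S_{\alpha_i})$,
\[
\tilde A-P_\alpha=(E-\bar eI)+\sum_{i=1}^d\eta_i\bigl(B_{\alpha_i}^{-1}H_i\bigr)^{[i]} .
\]
The diagonal entries of $E-\bar eI$ have modulus at most $\delta\bar e$. Using this for the first term, and Lemma~\ref{lem:compact} on each grid line in \eqref{lines} for the others, we obtain for all $\bx,\by\in\mathbb R^{N^d}$
\begin{align*}
2\,|\bx^\top(\tilde A-P_\alpha)\by|
&\le\delta\bar e\,(\bx^\top\bx+\by^\top\by)+\frac{\sqrt6}{4}\sum_{i=1}^d\eta_i\bigl(\bx^\top G_i^{[i]}\bx+\by^\top G_i^{[i]}\by\bigr)\\
&\le q\,\bigl(\bx^\top P_\alpha\bx+\by^\top P_\alpha\by\bigr).
\end{align*}
Take $\bx=P_\alpha^{-1/2}\bv$ and $\by=P_\alpha^{-1/2}\bz$ with arbitrary unit vectors $\bv$ and $\bz$. This gives $|\bv^\top(\breve A-I)\bz|\le q$, that is, $\|I-\breve A\|_2\le q$.

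With or without restarts, $\tilde\bu_k+\br_k$ belongs to the affine space over which step $k+1$ minimizes. Its residual is $(I-\breve A)\br_k$, so $\|\br_{k+1}\|_2\le q\|\br_k\|_2$.
\end{proof}

Since $\hat e/\check e\le\sup e/\inf e$, the rate $q$ is bounded away from $1$ independently of the mesh, the time step, the orders and the dimension. The main theorem of \cite{SZGS} is a direct consequence.

\begin{corollary}[{\cite[Theorem 3.7]{SZGS}}]\label{cor:orig}
Let
\begin{equation}\label{c}
c=\max\left\{\sqrt{1-\frac{\check e^2}{\hat e^2}},\ \sqrt{\frac{16\sqrt6}{(4+\sqrt6)^2}},\ \sqrt{1-\frac{(\hat e+\check e)^2(11-4\sqrt6)}{32\hat e^2}},\ \sqrt{1-\frac{32\check e^2}{(11+4\sqrt6)(\hat e+\check e)^2}}\right\}.
\end{equation}
At every time level and for every initial guess, the GMRES residuals for \eqref{two} satisfy
\[
\|\br_k\|_2\le c^{2k}\|\br_0\|_2\le(2+c)c^k\|\br_0\|_2 .
\]
\end{corollary}

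\begin{proof}
All four entries in \eqref{c} are less than $1$. The squares of the first two are the values of $4t/(1+t)^2$ at $t=\delta$ and at $t=\sqrt6/4$. Since $4t/(1+t)^2\ge t$ on $[0,1]$, we have $q\le c^2<1$. Apply Theorem~\ref{thm:main}.
\end{proof}

Two remarks complete the discussion of the two-sided solver.

\begin{remark}
The second entry in \eqref{c} forces $c>0.97$, whereas $q=\sqrt6/4<0.613$ whenever $\hat e/\check e\le4.15$. In that range, and in exact arithmetic, Theorem~\ref{thm:main} guarantees a residual reduction of $10^{-9}$ within $43$ steps. The bound $(2+c)c^k$ requires more than $700$.
\end{remark}

\begin{remark}
Lemma~\ref{lem:hankel} uses the monotonicity of the weights, as does the argument in \cite{HLNS}. The version quoted in \cite[Lemma 3.2]{SZGS} omits this hypothesis, but it is needed. For the symmetric Toeplitz matrix $X$ with first column $[2,0,0,-1,0]^\top$ and for $\bv=[1,-1,0,1,-1]^\top$, one finds $\bv^\top\tau(X)\bv=0$ and $\bv^\top H(X)\bv=4$. The estimate still fails after a small perturbation that makes the sign and dominance conditions strict. By Lemma~\ref{lem:weights}, the omission does not affect the main theorem of \cite{SZGS}.
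\end{remark}

We turn to the one-sided preconditioned system
\begin{equation}\label{one}
P_\alpha^{-1}\tilde A\bu=P_\alpha^{-1}\tilde\bb .
\end{equation}
The first inequality below is the comparison theorem of \cite{SZGS}; see also \cite[Lemma 3.4]{HHCL}. The second supplies the new rate, relative to the initial residual of the two-sided system.

\begin{corollary}\label{cor:one}
Under the assumptions of Theorem~\ref{thm:main}, apply GMRES without restarts to \eqref{two} and \eqref{one}, starting from $\tilde\bu_0$ and $P_\alpha^{-1/2}\tilde\bu_0$, respectively. Denote the residuals by $\br_k$ and $\hat\br_k$. Then
\[
\|\hat\br_k\|_2\le\bar e^{-1/2}\|\br_k\|_2\le\bar e^{-1/2}q^k\|\br_0\|_2 .
\]
\end{corollary}

\begin{proof}
Write $\br_k=p(\breve A)\br_0$, where $\deg p\le k$ and $p(0)=1$. Since $\hat\br_0=P_\alpha^{-1/2}\br_0$ and $P_\alpha^{-1}\tilde A=P_\alpha^{-1/2}\breve AP_\alpha^{1/2}$, the minimality of $\hat\br_k$ gives
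\[
\|\hat\br_k\|_2\le\|p(P_\alpha^{-1}\tilde A)\hat\br_0\|_2=\|P_\alpha^{-1/2}\br_k\|_2 .
\]
Now use $P_\alpha\succeq\bar eI$ and Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:end}

For the quasi-compact discretization of \eqref{RSFDE}, the two-sided $\tau$-preconditioned matrix is the identity plus a matrix of norm at most $q<1$. This follows by adding one elementary inequality over the grid lines. It implies the convergence theorem of \cite{SZGS} under the same assumptions, with a smaller rate and no prefactor, and it covers restarted GMRES as well. The solver itself is unchanged, and numerical experiments with it can be found in \cite{SZGS}. We do not claim that $q$ is the best possible rate for GMRES without restarts.

\end{document}
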